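# Microbial correlation with weak signals and many taxa: optimal inference and the value of external data

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbial correlation measures how similarly two metabolites respond to the gut microbiome after nonparametric adjustment for confounders. Shi, Cheng and Wang (2025) proved asymptotic normality of an estimator of this quantity. Their theorem needs a fixed number of taxa, fixed microbial effects, and $N\gg n^4$ external microbiome samples in addition to $n$ paired samples. We allow any $N\ge0$, dense effects that may shrink to zero, and a number of taxa $p$ that may exceed $n$. The difficulty of the problem is governed by the effective dimension $p_*=p(n+N)/(n+N-p)$. If $s$ is the smaller of the two microbial signal variances, the minimax rate is $(ns)^{-1/2}+\sqrt{p_*}/(ns)$, and consistent estimation is impossible unless this quantity tends to zero. We construct an estimator that attains this rate without Gaussianity or sparsity. It yields normal confidence intervals when $N/n\to\infty$. It also does so for any $N$ when $p=o(n)$ or both signals tend to zero, and in these two cases it attains the exact local minimax constant. The lower bound rests on a prior that turns regression with an unknown design covariance into a Gaussian random-effects model.

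## 1 Introduction

Gut bacteria affect their host in part through the metabolites that they produce and consume. Studies that measure microbes and metabolites in the same subjects can therefore ask whether two metabolites depend on the microbial community in the same way. Such paired studies are small, the candidate taxa are many, and the microbial effects are often weak. Microbiome samples without metabolite measurements are much easier to obtain.

Shi, Cheng and Wang (2025), henceforth SCW, formalized this question through the microbial correlation $R$ in two partially linear models. With $n$ paired subjects alone, they obtain an error of $o_p(n^{-1/4})$. Their main result, Theorem 2, gives root-$n$ asymptotic normality for a second estimator. That estimator fits the two regressions on separate parts of the paired sample and estimates the covariance of the taxa from $N$ external subjects, with $n=o(N^{1/4})$. The dimension and the coefficients are fixed, the two errors are independent, and optimality is not addressed. SCW name a growing number of taxa as a direction for future work.

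Our main contribution is to determine how the attainable accuracy depends jointly on $n$, $N$, $p$ and the signal strength. We give an estimator with an explicit rate (Theorem 1), a studentized central limit theorem (Theorem 2), and lower bounds for both the rate and the constant (Theorem 3). In the fixed-dimensional setting of SCW, no external data are needed. When a large external sample is available, our variance is half of that from an even sample split. In general, fixed signals permit consistent estimation exactly when $p_*=o(n^2)$, and root-$n$ estimation exactly when $p_*=O(n)$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For vectors $v_1,\dots,v_M$, the symbol $v$ denotes the matrix with these rows, and $|v|_r=(M^{-1}\sum_i\|v_i\|^r)^{1/r}$. The distribution of the data, $p$ and $N$ may all change with $n$. The constant $C$ and the constants in $\lesssim$ and $\asymp$ do not. Our limit theorems hold along every sequence that satisfies the conditions, and are uniform in this sense.

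## 2 Methodology

### 2.1 Partially linear model and effective dimension

Let $x_i\in\mathbb R^p$, with $p\ge2$, be transformed abundances. Let $z_i\in\mathbb R^q$ be confounders and $Y_i=(y_i,w_i)^\top$ two metabolites. We observe $n$ independent subjects from the model

$$
Y_i=F(z_i)+B^\top x_i+\varepsilon_i,\qquad F=(f,g)^\top,\quad B=(\beta,\gamma). \tag{1}
$$

The error $\varepsilon_i$ is independent of $(x_i,z_i)$ and has mean zero and unknown covariance $\Sigma$. Its two coordinates may be dependent. We also observe $N\ge0$ independent external copies of $(x,z)$.

Put $\mu=F(z)+B^\top x$, $h_x(z)=\mathbb E(x\mid z)$ and $\Phi=\mathbb E\operatorname{Cov}(x\mid z)$. The microbial correlation of SCW is

$$
R=R(G)=\frac{G_{12}}{\sqrt{G_{11}G_{22}}},\qquad G=B^\top\Phi B .
$$

Let $s_1=G_{11}>0$, $s_2=G_{22}>0$, $s=\min(s_1,s_2)$ and $\Lambda=\operatorname{diag}(\sqrt{s_1},\sqrt{s_2})$. The standardized microbial effects split as $\Lambda^{-1}B^\top x=\psi(z)+u$, where $\psi=\Lambda^{-1}B^\top h_x$. Thus $\mathbb E(u\mid z)=0$, and $\Psi=\operatorname{Cov}(u)$ has unit diagonal and off-diagonal entry $R$. The gradient of $R$ in $G$ is

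$$
D=D(G)=\Lambda^{-1}D_0\Lambda^{-1},\qquad D_0=\frac12\begin{pmatrix}-R&1\\1&-R\end{pmatrix}.
$$

Define the effective dimension and the rate by

$$
p_*=\frac{p(n+N)}{n+N-p}=p+\frac{p^2}{n+N-p},\qquad r_n=\frac1{\sqrt{ns}}+\frac{\sqrt{p_*}}{ns},
$$

with $p_*=\infty$ if $p\ge n+N$. The benchmark variance is $V=V_1+V_2+V_3$, where

$$
V_1=\frac4n\operatorname{tr}(DGD\Sigma),\qquad V_2=\frac{2p_*}{n^2}\operatorname{tr}(D\Sigma D\Sigma),\qquad V_3=\frac{\operatorname{Var}(u^\top D_0u)}{n+N}. \tag{2}
$$

For independent errors and $\kappa_a=ns_a/\Sigma_{aa}$, the first two terms are

$$
V_1=(1-R^2)\Big(\frac1{\kappa_1}+\frac1{\kappa_2}\Big),\qquad 
V_2=p_*\Big\{\frac1{\kappa_1\kappa_2}+\frac{R^2}2\Big(\frac1{\kappa_1^2}+\frac1{\kappa_2^2}\Big)\Big\}.
$$

Fixed-dimensional theory omits $V_2$, which can matter even with few taxa. The application in SCW has $n=127$, $N=9130$ and eleven free log-ratios. If $R=0$ and both signal-to-noise ratios are $0.1$, the formulas give $V_2\approx0.43\,V_1$.

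Our work is related to several lines of research. For fixed $p$ and fixed signals, root-$n$ inference without external data can also be derived from standard semiparametric theory (Robinson, 1988; Chernozhukov et al., 2018). Without confounders, $G$ is a genetic covariance matrix. Guo et al. (2019), Cai and Guo (2020) and Wang, Li and Li (2021) study such quantities under sparsity.

For dense effects and a known design covariance, the term $\sqrt p/n$ appears in Dicker (2014) and Verzelen and Gassiat (2018); see also Livne, Azriel and Goldberg (2022). Verzelen and Gassiat also prove inconsistency under an unknown covariance when $p$ is polynomially larger than $n$. Chen, Liu and Mukherjee (2024) treat an unknown Gaussian covariance when $p$ is a fraction of $n$. Kline, Saggio and Sølvsten (2020) treat quadratic forms of growing rank with $p<n$. Chen et al. (2022) use supplementary covariate data to decorrelate the design. To our knowledge, neither the minimax rate in terms of $p_*$ nor the sharp constant (2) was known, even without confounders.

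### 2.2 Estimation

We regard the paired subjects as a random sample from the pool of all subjects. The covariance of the taxa in this finite population is known exactly, so inverting it causes no bias. The estimator has three steps.

First, use $n_0=o(n)$ paired subjects to fit a pilot estimate $\hat\mu$ of $\mu$, and set them aside. The pilot affects only the variance, and $n_0=0$ with $\hat\mu=0$ is allowed. Pool the other $n_1=n-n_0$ paired subjects with the external ones, and put $M=n_1+N$.

Draw independent Bernoulli variables $S_1,\dots,S_M$ with mean $\rho=(n_1-n_1^{2/3})/M$. By Chebyshev's inequality, $\sum_iS_i\le n_1$ with probability at least $1-n_1^{-1/3}$. On this event, place paired subjects at the positions with $S_i=1$. Place all remaining subjects at the other positions and ignore their metabolites. Apart from the exceptional event, we then have $M$ independent draws from (1), with $Y_i$ revealed by an independent coin $S_i$.

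Second, partition $\mathbb R^q$ into cubes of side $h$. Let $P$ be the $M\times M$ projection onto functions of $z_1,\dots,z_M$ that are polynomials of degree less than $\alpha$ on each cube, and let $k=\operatorname{rank}P$. Write $X$ for the pooled abundance matrix. Let $H$ project onto a $p$-dimensional subspace of the range of $I-P$ that contains the columns of $(I-P)X$. This subspace is unique in the full-rank case, and is otherwise chosen from the covariates alone. Define

$$
Q=I-P-H,\qquad m=M-k-p,\qquad c=p/m,\qquad K=H-cQ .
$$

The matrix $K$ satisfies $KP=0$, $KX=(I-P)X$ and $\operatorname{tr}K=0$. These identities remove the confounders, preserve the microbial signal and cancel the error covariance, respectively.

Third, put $\omega_i=S_i/\rho$ and $e_i=Y_i-\hat\mu_i$. Form the augmented outcomes $\tilde Y_i=\hat\mu_i+\omega_ie_i$, as in Robins, Rotnitzky and Zhao (1994). Our estimator is

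$$
\hat G=\frac1M\Big\{\tilde Y^\top K\tilde Y-\sum_iK_{ii}\,\omega_i(\omega_i-1)e_ie_i^\top\Big\},\qquad \hat R=R(\hat G). \tag{3}
$$

We set $\hat R=0$ if a step is undefined or a diagonal entry of $\hat G$ is not positive. When all outcomes are used and $N=0$, (3) is the classical analysis-of-variance correction.

Call a function $\phi$ *$\alpha$-smooth* if the following holds for some $\ell$ with $\mathbb E\,\ell(z)^2\le C$. For each $z$, a polynomial of degree less than $\alpha$ approximates $\phi(z')$ within $\ell(z)\|z'-z\|^\alpha$ whenever $\|z'-z\|_\infty\le1$.

**Condition 1.**

(a) The eigenvalues of $\Sigma$ lie in $[1/C,C]$, $\max(s_1,s_2)\le C$, and $|R|\le1-1/C$.

(b) We have $\mathbb E\|u\|^{10}+\mathbb E\|\mu\|^{10}\le C$, $\mathbb E(\|u\|^2\mid z)\le C$ and $\mathbb E\|\varepsilon\|^4\le C$. If $p$ is bounded, uniform integrability of $\|\varepsilon\|^2$ may replace the last bound.

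(c) The functions $F$ and $\psi$ are $\alpha$-smooth.

**Condition 2.** The pilot satisfies $\|\hat\mu-\mu\|_{L^{10}}=O_p(1)$, and

$$
n_0=o(n+N-p),\qquad k=o_p\{\min(M/\sqrt n,\ n+N-p)\},
$$

$$
nh^{4\alpha}\to0,\qquad (p_*/p)\,h^{2\alpha}=o\big(\sqrt{s/n}+\sqrt{p_*}/n\big).
$$

**Condition 3.** $M\sum_i\{(K^2)_{ii}\}^2=O_p(p_*^2)$.

Condition 1 involves only two linear combinations of the taxa, and $z$ need not have a density. SCW list no moment conditions on $x$, so ours are additional to their stated conditions.

To interpret Condition 2, suppose that $z$ is sub-exponential, as in SCW. Then $k=O_p\{(\log M/h)^q\}$. Suppose also that $p/(n+N)$ is bounded away from one. For fixed signals, a valid $h$ exists when $n+N\ge n^{1/2+q/(4\alpha)+\eta}$ for some $\eta>0$. Hence $\alpha>q/2$ suffices for every $N$, which matches the kernel order required by SCW. If $\alpha>q$, the choice $h=n^{-1/(2\alpha)}$ works for every $N$ and every signal strength with $r_n\to0$.

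Condition 3 bounds the second moment of the normalized leverages, and its left side is observable. Proposition 1 below gives sufficient conditions.

**Theorem 1.** *Suppose that Conditions 1–3 hold and $r_n\to0$. Then*

$$
\hat R-R=O_p(\sqrt V)=O_p(r_n).
$$

### 2.3 Inference

Let $\hat D=D(\hat G)$, $\hat W_i=(K\tilde Y)_i-K_{ii}\omega_ie_i$ and $\nu=(I-P)\hat\mu$. For a cutoff $T\ge0$, define

$$
\hat V=\frac4{M^2}\sum_i(\omega_ie_i^\top\hat D\hat W_i)^2-\frac2{M^2}\sum_{i\ne j}(K_{ij}\omega_i\omega_je_i^\top\hat De_j)^2+\frac1{M^2}\sum_i\min\{(\nu_i^\top\hat D\nu_i)^2,T\}. \tag{4}
$$

The first sum is of jackknife type and counts the quadratic variance twice. The second removes the excess; compare Efron and Stein (1981) and Cattaneo, Crump and Jansson (2014). The third estimates $V_3$.

**Condition 4.** We have $\sum_iK_{ii}^2=o_p(p_*)$, and one of the following holds.

(A) $N/n\to\infty$ and $T=0$.

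(B) $\|\hat\mu-\mu\|_{L^2}=o_p(1)$. In addition, either $s\to0$ and $T=0$, or else $T\to\infty$, $T\le\log n$ and $T\|\hat\mu-\mu\|_{L^2}=o_p(1)$.

Since $K^2=H+c^2Q$, we have

$$
\sum_iK_{ii}^2\le\sum_i\{(K^2)_{ii}\}^2+p^2/m. \tag{5}
$$

The first requirement of Condition 4 therefore follows from Condition 3 whenever $p=o(n+N)$. Case (A) needs no pilot.

**Theorem 2.** *Suppose that Conditions 1–4 hold and $r_n\to0$. Then*

$$
\frac{\hat R-R}{\hat V^{1/2}}\xrightarrow{d}N(0,1),
$$

*and $\hat V/V$ is bounded away from zero and infinity in probability. In case (B), $\hat V/V\to1$ in probability.*

Thus $\hat R\pm1.96\,\hat V^{1/2}$ is an asymptotic 95% confidence interval. The hypothesis $|R|\le R_0$ is rejected when the interval misses $[-R_0,R_0]$. The next result verifies the conditions on the pilot and the leverages.

**Proposition 1.**

*(i) Suppose that Condition 1 holds, $r_n\to0$, and $z$ is uniformly sub-exponential. If $p=o(n)$ or $\max(s_1,s_2)\to0$, a clipped least squares pilot meets the requirements on $n_0$, $\hat\mu$ and $T$ in Conditions 2 and 4(B).*

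*(ii) Suppose that Condition 2 holds, $r_n\to0$, and $x\sim N(0,\Phi)$ is independent of $z$, with $\Phi$ any positive definite matrix. Then Condition 3 holds and $\sum_iK_{ii}^2=o_p(p_*)$.*

*(iii) Suppose that $p\le M/2$, $k+Mh^{2\alpha}=O_p(\sqrt M)$, and $\Phi$ is invertible. Suppose that each coordinate of $\Phi^{-1/2}h_x$ is $\alpha$-smooth, and each coordinate of $\Phi^{-1/2}\{x-h_x(z)\}$ has fourth moment and conditional variance at most $C$. If $X^\top(I-P)X\succeq M\Phi/C$ with probability tending to one, then Condition 3 holds. For bounded $p$, this last assumption follows from the others.*

In the setting of SCW we obtain the following.

**Corollary 1.** *Fix a distribution with invertible $\Phi$, nonzero $\beta$ and $\gamma$, $|R|<1$, sub-exponential $z$, and independent errors with finite positive variances. Suppose that $f,g,h_x$ are $\alpha$-smooth with $\alpha>q/2$, that $x,f(z),g(z)$ have ten moments, and that $\operatorname{Cov}(x\mid z)$ is bounded. Take $h=M^{-1/(4\alpha)}/\log M$ and the pilot of Proposition 1. Then Theorem 2 holds in case (B) for every sequence $N\ge0$, and*

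$$
nV=(1-R^2)\Big(\frac{\Sigma_{11}}{\beta^\top\Phi\beta}+\frac{\Sigma_{22}}{\gamma^\top\Phi\gamma}\Big)+\frac n{n+N}\operatorname{Var}(u^\top D_0u)+o(1).
$$

If $\beta$ and $\gamma$ are instead fitted on separate halves of the sample, the delta method gives twice the first term, even when $\Phi$ is known.

### 2.4 Optimality

By a *Gaussian model* we mean (1) with $z$ constant, $F=0$, Gaussian errors, and $x\sim N(0,\Phi)$ for an arbitrary positive definite $\Phi$. In such a model $V_3=(1-R^2)^2/(n+N)$. Lower bounds for these models remain valid if an independent $z$ is added, and they apply to every larger class. For $a,b\in\{1,2\}$, let

$$
\tau_{ab}=\sqrt{\max(s_a,s_b)/n}+\sqrt{p_*}/n .
$$

The infima below range over all estimators that use both samples.

**Theorem 3.**

*(i) Let $p\ge2$, $N\ge0$ and $0<s\le1$ be arbitrary sequences. Let $\mathcal G_n$ consist of the Gaussian models with $s_1,s_2\in[s,2s]$, $|R|\le3/4$, and independent errors with variances in $[1/2,1]$. For a universal $c_0>0$,*

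$$
\liminf_{n\to\infty}\ \inf_{\tilde R}\ \sup_{\mathcal G_n}\ \Pr\{|\tilde R-R|\ge c_0\min(1,r_n)\}\ge1/4 .
$$

*(ii) Take a sequence of Gaussian models with parameters $(G,\Sigma)$ and benchmark variance $V$. Suppose that Condition 1(a) holds and $r_n\to0$. Let $\mathcal N_n(L)$ consist of the Gaussian models whose parameters satisfy $|G'_{ab}-G_{ab}|\le L\tau_{ab}$ and $\|\Sigma'-\Sigma\|\le L\sqrt{p_*}/n$. Then*

$$
\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde R}\ \sup_{\mathcal N_n(L)}\mathbb E\min\Big[\frac{\{\tilde R-R(G')\}^2}{V},\,L\Big]\ge1 .
$$

*If $p=o(n)$ or $\max(s_1,s_2)\to0$, equality holds, and $\hat R$ with the pilot of Proposition 1 attains it.*

By Theorem 1 and Proposition 1(ii), $\min(1,r_n)$ is the minimax rate over $\mathcal G_n$ for all $n,N,p$ and $s$. In particular, the assumption $r_n\to0$ in Theorems 1 and 2 is necessary. Part (ii) gives the exact cost of not knowing $\Phi$ when signals are weak: the dimension term is multiplied by $\{1-p/(n+N)\}^{-1}$.

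## 3 Discussion

The size of an external cohort should be judged against the number of taxa. Once $n+N\ge11p$, the effective dimension is at most 10% larger than it would be with a known covariance. For fixed signals, root-$n$ estimation requires only $p=O(n)$ and $n+N-p\gtrsim p^2/n$.

Some questions remain open. When $p$ is at least of order $n$ and the signals do not vanish, we obtain the optimal rate but not the optimal constant. If also $N=O(n)$, our intervals need a consistent pilot, which may not exist. We exclude $R=\pm1$, and we assume that the external subjects come from the target population. The results are asymptotic, and we have not studied finite-sample coverage.

The lower bounds leave $\Phi$ unrestricted. Bounds on its spectrum can permit estimation of related functionals from fewer observations than variables (Kong and Valiant, 2018; Lu, 2026). For unbounded $p$, Theorem 3(ii) also treats the error correlation as unknown. Theorem 3(i) holds with independent errors, and so does Theorem 3(ii) for bounded $p$.

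## Supplement: Proofs

By passing to subsequences, we may assume that $p$ is bounded or tends to infinity. For a $2\times2$ matrix, $O_p(\tau)$ means that each entry $(a,b)$ is $O_p(\tau_{ab})$, and similarly for $o_p(\tau)$.

### S1 Linearization

**Lemma 1.** *Assume Condition 1(a), $\mathbb E\|u\|^4\le C$ and $r_n\to0$. Then*

$$
V_1\asymp\frac1{ns},\qquad V_2\asymp\frac{p_*\|D\|^2}{n^2},\qquad V\asymp V_1+V_2\asymp\Big(\sum_{a,b}|D_{ab}|\tau_{ab}\Big)^2\lesssim r_n^2 .
$$

*If $G'$ is symmetric and $G'-G=O_p(\tau)$, then*

$$
R(G')-R=\operatorname{tr}\{D(G'-G)\}+o_p(\sqrt V),\qquad D(G')_{ab}-D_{ab}=o_p(\sqrt V/\tau_{ab}).
$$

*Proof.* Multiplying out gives

$$
V_1=\frac{1-R^2}n\Big(\frac{\Sigma_{11}}{s_1}+\frac{\Sigma_{22}}{s_2}-\frac{2R\Sigma_{12}}{\sqrt{s_1s_2}}\Big).
$$

Also $\operatorname{tr}(D\Sigma D\Sigma)\asymp\|D\|^2$ and $V_3\lesssim1/n\lesssim V_1$. The stated orders follow.

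Let $g_a=G'_{aa}/s_a=1+O_p(\tau_{aa}/s_a)$, and note that $\tau_{aa}/s_a\le r_n\to0$. Since $\operatorname{tr}(DG)=0$,

$$
R(G')-R=\frac{\operatorname{tr}\{D(G'-G)\}+\frac R2(\sqrt{g_1}-\sqrt{g_2})^2}{\sqrt{g_1g_2}} .
$$

The expansion follows because $|R|\tau_{aa}/s_a=2|D_{aa}|\tau_{aa}\lesssim\sqrt V$. Finally, $D(G')_{12}/D_{12}\to1$ in probability, and $D(G')_{aa}-D_{aa}=o_p(|D_{aa}|)+O_p(\sqrt V/s_a)$. These give the last claim. ∎

### S2 Proof of Theorem 1

Since $r_n\to0$ and $s\le C$, we have $p_*=o(n^2)$, and hence $n+N-p\to\infty$. By Condition 2, the following ratios tend to one in probability:

$$
\frac{\rho M}{n},\qquad \frac{m}{n+N-p},\qquad \frac{\operatorname{tr}K^2}{p_*},\qquad \frac{1+c}{p_*/p}.
$$

Also $\|K\|\le1+c$.

Let $\mathcal F$ be generated by the pilot and all pooled $(x_i,z_i)$. Put

$$
d_i=\mu_i-\hat\mu_i,\qquad \lambda_i=1+\|d_i\|,\qquad \zeta_i=\tilde Y_i-\mu_i=\omega_ie_i-d_i .
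$$

Then $|\lambda|_{10}=O_p(1)$. Given $\mathcal F$, the $\zeta_i$ are independent and centered, and

$$
\mathbb E(\|\zeta_i\|^r+\|\omega_ie_i\|^r\mid\mathcal F)\lesssim\rho^{1-r}\lambda_i^r . \tag{6}
$$

This holds for $1\le r\le2$, and for $r\le4$ when $p\to\infty$. Condition 3 and the Cauchy–Schwarz inequality give

$$
\sum_{i,j}K_{ij}^2\lambda_i^2\lambda_j^2\le\sum_i(K^2)_{ii}\lambda_i^4=O_p(p_*),\qquad 
\sum_{i,j}K_{ij}^2\|d_i\|^2\lambda_j^2=O_p(p_*|d|_8^2). \tag{7}
$$

Expanding (3) and using $\operatorname{tr}K=0$, we get

$$
M\hat G=\mu^\top K\mu+\mu^\top K\zeta+\zeta^\top K\mu+\sum_{i\ne j}K_{ij}\zeta_i\zeta_j^\top+M\mathcal D,
$$

$$
\mathcal D=\frac1M\sum_iK_{ii}\{\omega_i\varepsilon_i\varepsilon_i^\top-\Sigma-(\omega_i-1)d_id_i^\top\}.
$$

*The conditional mean.* Let $F^\perp=(I-P)F$ and $\psi^\perp=(I-P)\psi$. In each cube, approximate by the polynomial attached to the sample point with the smallest $\ell(z_i)$. This shows that

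$$
|F^\perp|_2^2+|\psi^\perp|_2^2=O_p(h^{2\alpha})=o_p(n^{-1/2}).
$$

Given the $z_i$, the $u_i$ are independent and centered with bounded variances. Hence $|Pu|_2^2=O_p(k/M)=o_p(n^{-1/2})$. For the same reason, $u^\top F^\perp/M$ and $u^\top\psi^\perp/M$ are $o_p(n^{-1/2})$.

Put $W=(I-P)XB=(u-Pu+\psi^\perp)\Lambda$. Then $K\mu=W+KF^\perp$ and

$$
\mu^\top K\mu=W^\top W+W^\top F^\perp+F^{\perp\top}W+F^{\perp\top}KF^\perp .
$$

Here $W^\top W=\Lambda(u^\top u-u^\top Pu+u^\top\psi^\perp+\psi^{\perp\top}u+\psi^{\perp\top}\psi^\perp)\Lambda$ and $W^\top F^\perp=\Lambda(u+\psi^\perp)^\top F^\perp$. The last term, divided by $M$, is $O_p\{(1+c)h^{2\alpha}\}$, which is $o_p(\tau)$ by Condition 2. Therefore

$$
\mu^\top K\mu/M=\Lambda u^\top u\Lambda/M+o_p(\tau).
$$

*The linear term.* Write $K\mu-u\Lambda=v\Lambda+KF^\perp$, where $v=\psi^\perp-Pu$ and $|v|_2=o_p(n^{-1/4})$. By (6) and Hölder's inequality,

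$$
\sum_i\mathbb E\big\{(\|v_i\|\|\zeta_i\|/M)^{4/3}\mid\mathcal F\big\}\lesssim n^{-1/3}(|v|_2|\lambda|_4)^{4/3}=o_p(n^{-2/3}). \tag{8}
$$

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iZ_i|^r\le2\sum_i\mathbb E|Z_i|^r$ for independent centered $Z_i$ and $1\le r\le2$. It gives $v^\top\zeta/M=o_p(n^{-1/2})$, so $\Lambda v^\top\zeta/M=o_p(\tau)$.

Next, $\|(KF^\perp)_i\|^2\le(K^2)_{ii}\|F^\perp\|_F^2$. By Cauchy–Schwarz, (7) and Condition 2,

$$
\begin{aligned}
\frac1{\rho M^2}\sum_i\|(KF^\perp)_i\|^2\lambda_i^2
&\le\frac{\|KF^\perp\|_F\|F^\perp\|_F}{\rho M^2}\Big\{\sum_i(K^2)_{ii}\lambda_i^4\Big\}^{1/2}\\
&=O_p\Big\{(1+c)h^{2\alpha}\frac{\sqrt{p_*}}n\Big\}=o_p\big(\min_{a,b}\tau_{ab}^2\big).
\end{aligned} \tag{9}
$$

Up to a constant, the left side bounds the conditional variance of each entry of $(KF^\perp)^\top\zeta/M$. We have shown that

$$
\hat G-G=\Lambda\Big(\frac{u^\top u}M-\Psi\Big)\Lambda+\frac{\Lambda u^\top\zeta+\zeta^\top u\Lambda}M+\frac1M\sum_{i\ne j}K_{ij}\zeta_i\zeta_j^\top+\mathcal D+o_p(\tau). \tag{10}
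$$

*The remaining terms.* The first three terms of (10) are $O_p(\tau)$, by variance bounds from Condition 1, (6) and (7). If $p\to\infty$, the entries of $\mathcal D$ are conditionally centered, with conditional variance at most

$$
Cn^{-2}\sum_iK_{ii}^2\lambda_i^4=O_p(p_*/n^2). \tag{11}
$$

If $p$ is bounded, (5) gives $\sum_iK_{ii}^2=O_p(1/M)$. Then

$$
\mathbb E(\|\mathcal D\|\mid\mathcal F)\lesssim M^{-1}\sum_i|K_{ii}|\lambda_i^2=O_p(1/M),
$$

so $\mathcal D=o_p(\tau)$ because $ns\to\infty$. In both cases $\hat G-G=O_p(\tau)$, and Lemma 1 completes the proof. ∎

### S3 Proof of Theorem 2

*Step 1: truncation.* Let $L=L_n\to\infty$ sufficiently slowly, and put

$$
\mathcal I=\{i:\ \lambda_i\le L,\ \|u_i\|\le L,\ (K^2)_{ii}\le Lp_*/M\}.
$$

By Markov's inequality, the fraction of indices outside $\mathcal I$ is $o_p(1)$. Hölder's inequality, Condition 3 and the tenth moments then give

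$$
\sum_{i\notin\mathcal I}\|u_i\|^2\lambda_i^2=o_p(M),\qquad\sum_{i\notin\mathcal I}(K^2)_{ii}\lambda_i^4=o_p(p_*),\qquad\sum_{i\notin\mathcal I}\sum_jK_{ij}^2\lambda_i^2\lambda_j^2=o_p(p_*). \tag{12}
$$

The third bound follows from the second by Cauchy–Schwarz and (7). Since $K_{ii}^2\le(K^2)_{ii}$, Condition 4 yields

$$
\sum_iK_{ii}^2\lambda_i^4\le L^4\sum_iK_{ii}^2+o_p(p_*)=o_p(p_*). \tag{13}
$$

By (11), $\mathcal D=o_p(\tau)$ also when $p\to\infty$.

Put $\xi_i=\sqrt\rho\,\zeta_i$, whose conditional covariance is $C_i=\Sigma+(1-\rho)d_id_i^\top$. Define

$$
b_i=\frac{2D\Lambda u_i}{M\sqrt{\rho V}},\qquad A_{ij}=\frac{K_{ij}D}{\rho M\sqrt V}\quad(i\ne j),\qquad A_{ii}=0 .
$$

Lemma 1 gives $\|b_i\|\lesssim\|u_i\|/\sqrt M$ and $\|A_{ij}\|\lesssim|K_{ij}|/\sqrt{p_*}$. Together with (10), it also gives

$$
\frac{\hat R-R}{\sqrt V}=\mathcal Z+\mathcal T+o_p(1),\qquad 
\mathcal Z=\frac{\sum_iu_i^\top D_0u_i}{M\sqrt V},\qquad \mathcal T=\sum_ib_i^\top\xi_i+\sum_{i,j}\xi_i^\top A_{ij}\xi_j .
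$$

The conditional variance of $\mathcal T$ is

$$
\sigma_n^2=\sum_ib_i^\top C_ib_i+2\sum_{i,j}\operatorname{tr}(A_{ij}C_iA_{ij}C_j).
$$

We have $C_i\succeq\Sigma$ and $\sum_{i\ne j}K_{ij}^2=p_*\{1+o_p(1)\}$. With (7), this shows that

$$
(V_1+V_2)/V-o_p(1)\le\sigma_n^2=O_p(1).
$$

In case (B), interpolation gives $|d|_8=o_p(1)$, and then $\sigma_n^2=(V_1+V_2)/V+o_p(1)$.

Let $g_i=b_i+2\sum_jA_{ij}\xi_j$, $\mathcal J=\sum_i(\xi_i^\top g_i)^2$ and $\mathcal P=\sum_{i,j}(\xi_i^\top A_{ij}\xi_j)^2$. Then $\mathbb E(\mathcal J-2\mathcal P\mid\mathcal F)=\sigma_n^2$. We claim that, in probability,

$$
\text{the law of }\mathcal T/\sigma_n\text{ given }\mathcal F\text{ tends to }N(0,1),\qquad \mathcal J-2\mathcal P-\sigma_n^2\to0 . \tag{14}
$$

By (12), deleting the indices outside $\mathcal I$ changes each of $\mathcal T$, $\mathcal J^{1/2}$ and $\mathcal P^{1/2}$ by $o_p(1)$ in conditional $L^2$. It changes $\sigma_n$ by $o_p(1)$ as well. In Step 2 we therefore restrict all sums to $\mathcal I$ and condition on $\mathcal F$.

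*Step 2: proof of (14).* Suppose first that $p$ is bounded. Then $V_2/V\to0$, so all terms containing $A_{ij}$ are negligible by (7). Moreover, $|b_i^\top\xi_i|\lesssim L(L+\|\varepsilon_i\|)/\sqrt n$. Uniform integrability of $\|\varepsilon\|^2$ gives Lindeberg's condition for these summands. That condition implies both the central limit theorem and the weak law for their squares, which is (14).

Now let $p\to\infty$. Write $\mathbf A$ for the block matrix $(A_{ij})$, and put

$$
\eta_n=\rho^{-1}\sum_i\Big(\|b_i\|^2+\sum_j\|A_{ij}\|^2\Big)^2+\rho^{-2}\sum_{i,j}\|A_{ij}\|^4+\|\mathbf A\|^2 .
$$

The first term is $O_p(1/n)$ by Condition 3. On $\mathcal I$ we have $H_{ij}^2\le H_{ii}H_{jj}\le(Lp_*/M)^2$, so

$$
\sum_{i,j}K_{ij}^4\lesssim p(Lp_*/M)^2+c^4m .
$$

Since $cM/p_*\to1$ in probability, the second term is $O_p(L^2p_*/n^2)$. The third is at most $C(1+c)^2/p_*=O_p(1/p+1/m)$. For slowly growing $L$, we thus have $L^{12}\eta_n=o_p(1)$. Also $\|b\|_F^2+\|\mathbf A\|_F^2=O_p(1)$.

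We use Lindeberg's replacement method, as applied to multilinear forms by Rotar (1979). Replace the $\xi_i$ one at a time by independent $N(0,C_i)$ vectors. At step $i$, the statistic is affine in $\xi_i$, with a slope $g_i$ that is independent of $\xi_i$. Both the original and the Gaussian vectors satisfy $\mathbb E\|\xi_i\|^2\lesssim L^2$ and $\mathbb E\|\xi_i\|^4\lesssim L^4/\rho$. Hence

$$
\sum_i\mathbb E\|\xi_i\|^2\|g_i\|^2=O_p(L^4),\qquad\sum_i\mathbb E\|\xi_i\|^4\|g_i\|^4\lesssim L^8\eta_n .
$$

By Taylor's theorem and Cauchy–Schwarz, the characteristic function changes in total by $O_p(L^6\eta_n^{1/2})=o_p(1)$.

After diagonalization, the Gaussian version has the form $\sum_l\{a_lZ_l+a_l'(Z_l^2-1)\}$ with independent standard normal $Z_l$. Its variance is $\sigma_n^2$, and $\max_l|a_l'|\lesssim L^2\|\mathbf A\|=o_p(1)$. Its cumulant of order $r\ge3$ is $O(\sigma_n^2\max_l|a'_l|^{r-2})$. This proves the first part of (14).

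For the second part, expand

$$
\mathcal J=\sum_i(b_i^\top\xi_i)^2+4\mathcal P+4\sum_{i\ne j}b_i^\top\xi_i\xi_i^\top A_{ij}\xi_j+4\sum_{i,j,l\text{ distinct}}\xi_j^\top A_{ji}\xi_i\xi_i^\top A_{il}\xi_l .
$$

In the first sum and in $\mathcal P$, two terms are correlated only if they share an index. Both variances are therefore $O(L^8\eta_n)$.

In the last two sums, write $\xi_i\xi_i^\top=C_i+(\xi_i\xi_i^\top-C_i)$. In the centered parts, terms with different index sets are uncorrelated, so the second moments are $O(L^8\eta_n)$. Let $\mathbf C=\operatorname{diag}(C_i)$, and stack the $b_i$ and the $\xi_i$ into vectors. The remaining parts are multiples of $b^\top\mathbf C\mathbf A\xi$ and of the off-diagonal-block part of $\xi^\top\mathbf A\mathbf C\mathbf A\xi$. Their second moments are at most $CL^8\|\mathbf A\|^2(\|b\|^2+\|\mathbf A\|_F^2)=o_p(1)$. This proves (14).

*Step 3: the first two sums in (4).* Fix $a,b\in\{1,2\}$ and put $W_i^\circ=\Lambda u_i+\sum_{j\ne i}K_{ij}\zeta_j$. Then

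$$
\hat W_i-W_i^\circ=(v\Lambda+KF^\perp)_i-K_{ii}d_i,
$$

$$
\omega_ie_{ia}\hat W_{ib}-\zeta_{ia}W^\circ_{ib}=\omega_ie_{ia}(\hat W_{ib}-W^\circ_{ib})+d_{ia}W^\circ_{ib}.
$$

Divide by $M$ and take Euclidean norms over $i$. By (6), the bounds (8) and (9) also hold with $\omega_ie_i$ in place of $\zeta_i$. Together with (13) and the inequality $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^{4/3}}$, they show that the first term on the right has norm $o_p(\tau_{ab})$. By (7), the second has squared norm $O_p(\rho|d|_8^2\tau_{ab}^2)$. This is $o_p(\tau_{ab}^2)$, because $\rho\to0$ in case (A) and $|d|_8=o_p(1)$ in case (B).

Likewise, the array $M^{-1}K_{ij}(\omega_i\omega_je_{ia}e_{jb}-\zeta_{ia}\zeta_{jb})$, $i\ne j$, has squared norm $O_p(\rho|d|_8^2p_*/n^2)=o_p(\tau_{ab}^2)$.

The arrays $M^{-1}\zeta_{ia}W^\circ_{ib}$ and $M^{-1}K_{ij}\zeta_{ia}\zeta_{jb}$ have norms $O_p(\tau_{ab})$. By Lemma 1, replacing $\hat D$ by $D$ thus changes the square root of each sum by $o_p(\sqrt V)$. The first two terms of (4) therefore add up to

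$$
V\{\mathcal J-2\mathcal P+o_p(1)\}=V\{\sigma_n^2+o_p(1)\}.
$$

*Step 4: the last sum in (4).* We show that it equals $V_3+o_p(V)$. If $T=0$, Condition 4 gives $ns/M\to0$, so $V_3=o(V)$. If $T\to\infty$, pass to a subsequence on which $Ts\to0$ or $Ts\gtrsim1$. When $Ts\to0$, both the sum and $V_3$ are $O(T/M)=o(V)$.

When $Ts\gtrsim1$, put $\tilde u_i=\Lambda^{-1}\nu_i$. Section S2 gives $|\nu-u\Lambda|_2\le|d|_2+o_p(n^{-1/4})=o_p(1/T)$. Hence $|\tilde u-u|_2^2=o_p(1/T)$. The indices with $\|\tilde u_i-u_i\|>1$ form a fraction $o_p(1/T)$, and so they contribute $o_p(1/M)$. For the other indices, $\Lambda\hat D\Lambda-D_0=o_p(1)$ gives, uniformly,

$$
|(\nu_i^\top\hat D\nu_i)^2-(u_i^\top D_0u_i)^2|\lesssim\{\|\tilde u_i-u_i\|+o_p(1)\}(1+\|u_i\|)^4 .
$$

The average of the right side is $o_p(1)$. Since $\mathbb E\,u^\top D_0u=0$ and $T\to\infty$, the law of large numbers shows that the sum is $V_3+o_p(1/M)$.

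*Step 5: conclusion.* We have proved $\hat V/V=\sigma_n^2+V_3/V+o_p(1)$. In case (A), $\mathcal Z$ and $V_3/V$ are negligible, and (14) finishes the proof.

In case (B), $\hat V/V\to1$ in probability. The variable $\mathcal Z$ is $\mathcal F$-measurable. Since $MV\gtrsim1$, Lyapunov's bound shows that its characteristic function is $\exp\{-t^2V_3/(2V)\}+o(1)$. By (14), the conditional characteristic function of $\mathcal T$ is $\exp\{-t^2(V_1+V_2)/(2V)\}+o_p(1)$. Hence $\mathcal Z+\mathcal T\xrightarrow{d}N(0,1)$. ∎

### S4 Proof of Theorem 3

In this section $M=n+N$ and $p'=p-2$. We hide the design covariance with a diffuse prior on triangular matrices. This device goes back to Stein, and Giri and Kiefer (1964) used it to prove local minimaxity of multivariate tests. We add a prior on the coefficients under which the signal becomes exactly Gaussian.

**Lemma 2.** *Let $3\le p<M$ and $m_j=M-1-j$. Let $U$ be a $p'\times p'$ upper triangular matrix with independent entries, where $U_{jj}\sim\chi_{m_j}$ and $U_{jl}\sim N(0,1)$ for $l>j$. For every $2\times2$ matrix $\Gamma\succeq0$, there is a random $p'\times2$ matrix $\Theta$, independent of $U$, such that the rows of $U\Theta$ are independent $N(0,\Gamma)$ vectors and*

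$$
\mathbb E\Big\|\Theta^\top\Theta-\frac{p'}{M-2}\Gamma\Big\|_F^2\le\frac{8p'\|\Gamma\|^2}{(M-2)^2}.
$$

*Proof.* Note that $m_j\ge2$. Let $v_j$ consist of the first two coordinates of a uniform unit vector in $\mathbb R^{m_j}$, independently over $j$. Start from $\Gamma_{p'}=\Gamma$. For $j=p',\dots,1$, define the $j$th row of $\Theta$ by

$$
\theta_j=\Gamma_j^{1/2}v_j,\qquad\Gamma_{j-1}=\Gamma_j-\theta_j\theta_j^\top .
$$

Since $\|v_j\|\le1$, we have $0\preceq\Gamma_{j-1}\preceq\Gamma_j$.

Row $j$ of $U\Theta$ is $U_{jj}\theta_j+\sum_{l>j}U_{jl}\theta_l$. Condition on the $v_l$ and the rows of $U$ with index $l>j$. Because $U_{jj}v_j\sim N(0,I_2)$, the first term is $N(0,\Gamma_j)$. The second term is independent of it and is $N(0,\Gamma-\Gamma_j)$. Thus row $j$ is $N(0,\Gamma)$, independently of all later rows.

Let $\pi_j=(M-2-j)/(M-2)$. Since $\pi_{j-1}(1-1/m_j)=\pi_j$,

$$
\pi_{j-1}\Gamma_{j-1}-\pi_j\Gamma_j=-\frac{m_j}{M-2}\,\Gamma_j^{1/2}(v_jv_j^\top-I_2/m_j)\Gamma_j^{1/2}.
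$$

These are martingale differences as $j$ decreases. Each has second moment at most $8\|\Gamma\|^2/(M-2)^2$, because $\mathbb E\|v_j\|^4=8/\{m_j(m_j+2)\}$. Their sum is $\Gamma_0-\pi_{p'}\Gamma=p'\Gamma/(M-2)-\Theta^\top\Theta$. ∎

Fix $\Sigma$ with eigenvalues in $[1/C,C]$. Let $B_1$, $\Phi_1\succ0$ and $0\preceq\Delta\preceq\Sigma/2$ be $2\times2$ matrices. The *reduced experiment* observes the following.

- An $M\times2$ matrix $X_1$ with independent $N(0,\Phi_1)$ rows.
- A uniformly random orthonormal $p'$-frame $O$ orthogonal to the columns of $X_1$.
- An $n\times2$ matrix $Y$ that is Gaussian given $(X_1,O)$. Its mean is the first $n$ rows of $X_1B_1$, and its stacked rows have covariance

$$
\Omega=I_n\otimes\Sigma+J\otimes\Delta,\qquad J=\frac M{p'}(OO^\top)_{1:n,1:n}-I_n .
$$

**Lemma 3.** *Let $3\le p<M$ and $\eta>0$, and give $(B_1,\Phi_1,\Delta)$ any prior. This prior extends to a prior on Gaussian models with error covariance $\Sigma-\Delta$ and*

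$$
G'=B_1^\top\Phi_1B_1+\Theta^\top\Theta,\qquad \mathbb E(\|\Theta^\top\Theta-\Delta\|_F^2\mid\Delta)\lesssim\|\Delta\|^2/p,
$$

*under which the data can be simulated from the reduced experiment. The total variation error of the simulation, jointly with $(B_1,\Phi_1,\Delta)$, is at most $\eta+C(\mathbb E\|\Delta\|)^{1/2}$.*

*Proof.* Draw $\Theta$ from Lemma 2 with $\Gamma=M\Delta/p'$. Let $\Xi$ be an independent $M\times p'$ standard Gaussian matrix. Let $Y$ be the first $n$ rows of $X_1B_1+\Xi\Theta$ plus independent $N(0,\Sigma-\Delta)$ errors.

The first two columns of $X$ are $X_1$. The $j$th further column is $e^{a_j}\Xi_j+X_{<j}b_j$, where $X_{<j}$ collects all preceding columns of $X$. The scalars $a_j$ and the vectors $b_j$ have independent centered spherical Gaussian priors. Given all parameters, this is a Gaussian model with the stated $G'$. The moment bound follows from Lemma 2.

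Let $P_1$ project onto the columns of $X_1$. Gram–Schmidt orthogonalization gives $(I-P_1)\Xi=OU$. By the Bartlett decomposition, $O$ is a uniform frame as above, and $U$ is independent of $(X_1,O)$ with the law in Lemma 2. We can write $\Xi_j=U_{jj}O_j+X_{<j}c_j$, where $c_j$ does not depend on $(a_j,b_j)$. The $j$th further column is then

$$
e^{a_j+\log U_{jj}}O_j+X_{<j}(b_j+e^{a_j}c_j).
$$

Choose the prior variances of $a_1,b_1,a_2,b_2,\dots$ in this order. At each stage the shift, $\log U_{jj}$ or $e^{a_j}c_j$, is almost surely finite and has a law fixed by the earlier choices. A sufficiently large variance therefore makes the expected total variation effect of that shift at most $\eta/(2p)$. Up to a total error $\eta$, the shifted variables are independent of $(B_1,\Phi_1,\Delta,\Theta,X_1,\Xi,Y)$ and have the known prior laws. Hence $X$ can be simulated from $(X_1,O)$.

Finally, $\Xi\Theta=P_1\Xi\Theta+OU\Theta$, and $\mathbb E\|P_1\Xi\Theta\|_F^2=2\,\mathbb E\|\Theta\|_F^2\lesssim\mathbb E\|\Delta\|$. By Pinsker's inequality, deleting $P_1\Xi\Theta$ from the mean of $Y$ costs at most $C(\mathbb E\|\Delta\|)^{1/2}$ in total variation. After this deletion, Lemma 2 shows that $Y$ has exactly the conditional law of the reduced experiment. ∎

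We record two facts about $J$. First, $J\succeq-I_n$. Second, $OO^\top$ is marginally a uniform projection of rank $p'$. Put $\pi=p'/M$. Its diagonal entries are beta variables with mean $\pi$ and variance $2\pi(1-\pi)/(M+2)$. By idempotence and symmetry, its off-diagonal entries have second moment $M\pi(1-\pi)/\{(M-1)(M+2)\}$. Therefore

$$
\Omega\succeq I_n\otimes(\Sigma-\Delta),\qquad\mathbb E\|J\|_F^2\le\frac{n(n+1)(M-p+2)}{M(p-2)}. \tag{15}
$$

The last bound is $O(n^2/p_*)$. It equals $\{1+o(1)\}n^2/p_*$ when $p$ and $M-p$ tend to infinity.

*Proof of (i).* Let $\epsilon>0$ be a small constant, and let $\Psi$ have off-diagonal entry $1/2$. We use Le Cam's testing argument twice.

First take $\Phi=I$, $\Sigma=I$ and $G=s\Psi$. Rotate $\gamma$ in the plane of $(\beta,\gamma)$ through the angle $\epsilon\min\{1,(ns)^{-1/2}\}$. The Kullback–Leibler divergence is at most $\epsilon^2/2$, and $R$ changes by at least a constant multiple of the angle. This proves the bound with $\min\{1,(ns)^{-1/2}\}$ in place of $\min(1,r_n)$. It suffices when $p$ is below a fixed constant $p_0$.

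For $p_0\le p<M$, apply Lemma 3 with $\Sigma=I$, $B_1=\sqrt s\,I$ and $\Phi_1=\Psi$. Compare $\Delta=0$ with $\Delta=\delta I$, where $\delta=\epsilon\min(s,\sqrt{p_*}/n)$. Both hypotheses have independent errors. Under the first, $R=1/2$. Under the second, $\|\Theta^\top\Theta-\delta I\|_F\le\delta/10$ with probability at least $1-C/p_0$. On that event the model lies in $\mathcal G_n$, and

$$
0\le R\le\frac{s/2+\delta/10}{s+9\delta/10}\le\frac12-\frac\delta{6s}.
$$

Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the divergence between the reduced experiments is at most $\delta^2\,\mathbb E\|J\|_F^2\lesssim\epsilon^2$. The two laws of the data are thus within $C(\eta+\sqrt\epsilon)$ in total variation. For small $\epsilon,\eta$ and large $p_0$, every estimator errs by at least $\delta/(12s)$ with probability at least $1/4$ at some model in $\mathcal G_n$. Taking the larger of the two bounds proves the claim.

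If $p\ge M$, use the construction in dimension $M-1$ and append independent irrelevant taxa. The effective dimension of that construction is $M(M-1)$, so $\delta\ge\epsilon s/2$.

*Proof of (ii).* Suppose first that $p\to\infty$. Fix $t_0>0$ and define

$$
\dot B=\frac{2\Lambda D\Sigma}{n\sqrt V},\qquad\dot\Phi=\frac{2\Psi D_0\Psi}{M\sqrt V},\qquad\dot\Delta=\frac{2p_*\Sigma D\Sigma}{n^2\sqrt V}.
$$

By Lemma 1, their norms are $O(n^{-1/2})$, $O(M^{-1/2})$ and $O(\sqrt{p_*}/n)$, respectively. For $|t|\le t_0$, put

$$
B_1=\Lambda+t\dot B,\qquad\Phi_1=\Psi+t\dot\Phi,\qquad\Delta=t_0\|\dot\Delta\|I+t\dot\Delta\succeq0 .
$$

Give $t$ the usual squared-cosine density on $[-t_0,t_0]$, whose Fisher information is $C/t_0^2$. Apply Lemma 3 with $\eta=1/n$. The simulation error tends to zero. If $L$ is large enough in terms of $t_0$, the prior mass of $\mathcal N_n(L)$ tends to one.

Direct substitution gives

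$$
2\operatorname{tr}(D\Lambda\Psi\dot B)=\frac{V_1}{\sqrt V},\qquad\operatorname{tr}(D\dot\Delta)=\frac{V_2}{\sqrt V},\qquad\operatorname{tr}(D_0\dot\Phi)=\frac{V_3}{\sqrt V}.
$$

The terms of higher order in $t$ in $B_1^\top\Phi_1B_1$ are $O(1/n)=o(\tau)$. Also $\Theta^\top\Theta-\Delta=o_p(\tau)$. By Lemma 1, under the prior,

$$
R(G')=R+t_0\|\dot\Delta\|\operatorname{tr}D+t\sqrt V+o_p(\sqrt V). \tag{16}
$$

We next bound the Fisher information for $t$ in the reduced experiment. The law of $O$ given $X_1$ does not depend on $t$. For fixed derivatives of the mean and covariance, Gaussian information decreases as the covariance increases. By (15), the information is therefore at most $1+o(1)$ times

$$
n\operatorname{tr}(\Sigma^{-1}\dot B^\top\Psi\dot B)+\frac{n^2}{2p_*}\operatorname{tr}\{(\Sigma^{-1}\dot\Delta)^2\}+\frac M2\operatorname{tr}\{(\Psi^{-1}\dot\Phi)^2\}=\frac{V_1+V_2+V_3}V=1,
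$$

uniformly in $t$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the average Fisher information and the information of the prior. Every estimator in the reduced experiment thus satisfies

$$
\mathbb E(\tilde t-t)^2\ge\{1+o(1)+C/t_0^2\}^{-1}.
$$

Given $\tilde R$, solve (16) for $t$, ignoring the remainder, and clip the result to $[-t_0,t_0]$. For $L\ge4t_0^2$, the squared error of this estimator is at most the truncated loss of $\tilde R$ plus $o_p(1)$. Both losses are bounded, so the simulation error is negligible. Letting $L\to\infty$ and then $t_0\to\infty$ proves the inequality.

If $p$ is bounded, then $V_2/V\to0$. The same argument applies directly with $\Delta=\dot\Delta=0$ and with the last $p-2$ taxa independent and irrelevant.

It remains to prove attainment. Along any sequence in $\mathcal N_n(L)$, we have $G'_{aa}/s_a\to1$, $R(G')-R\to0$ and $\Sigma'-\Sigma\to0$. By Lemma 1, the benchmark variance along that sequence is $V\{1+o(1)\}$. Here $k=1$, and $h$ may be arbitrarily small. Proposition 1 and Theorem 2 therefore apply. They show that the maximal risk of $\hat R$ tends to $\mathbb E\min(Z^2,L)\le1$, where $Z\sim N(0,1)$. ∎

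### S5 Proofs of Proposition 1 and Corollary 1

*(i)* If $p=o(n)$, take $n_0=\lceil\sqrt{np}\rceil$ and $T=\log(n/p)$. Regress $Y$ by least squares on $x$ and on piecewise polynomials in $z$, with cubes of side $n_0^{-1/(2q)}$. Clip each fitted coordinate to $[-T,T]$.

We use a leave-one-out argument in the spirit of Forster and Warmuth (2002). Add an independent subject with index $0$, and let $\Pi$ be the hat matrix of all $n_0+1$ subjects. When $\Pi_{00}<1$, the prediction error before clipping is

$$
d^\circ=\frac{\{(I-\Pi)\mu\}_0-\sum_{j\ne0}\Pi_{0j}\varepsilon_j}{1-\Pi_{00}} .
$$

By exchangeability, both $\mathbb E\,\Pi_{00}$ and the second moment of the numerator are $O(\iota)$, where

$$
\iota=\frac{p+\sqrt{n_0}\,(\log n_0)^q}{n_0}+n_0^{-\alpha/q}.
$$

Splitting on the event $\Pi_{00}\le1/2$ gives $\mathbb E\min(\|d^\circ\|^2,1)\lesssim\iota$. After clipping,

$$
\|\hat\mu-\mu\|\le\|\mu\|\,1\{\|\mu\|>T\}+3T\min(\|d^\circ\|,1).
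$$

Hence $\mathbb E\|\hat\mu-\mu\|^2\lesssim T^{-8}+T^2\iota$ and $\mathbb E\|\hat\mu-\mu\|^{10}\lesssim1+T^{10}\iota$. Since $T^{10}\iota\to0$, the requirements hold.

If $\max(s_1,s_2)\to0$, take $n_0=\lceil\min(n,n+N-p)^{1/2}\rceil$, omit $x$ from the regression, and clip at $\log n_0$. The same argument applies to the regression function $F+\Lambda\psi$ with noise $\Lambda u+\varepsilon$. This function differs from $\mu$ by $\Lambda u$, which tends to zero in $L^{10}$. Condition 4(B) then holds with $T=0$.

*(ii)* Given the $z_i$, the matrix $H$ is a uniform projection of rank $p$ within the range of $I-P$. Hence $H_{ii}=(1-P_{ii})\beta_i$ and $Q_{ii}=(1-P_{ii})(1-\beta_i)$, with $\beta_i\sim\operatorname{Beta}(p/2,m/2)$. It follows that $K_{ii}=(1-P_{ii})(1+c)(\beta_i-\mathbb E\beta_i)$. The beta moments give

$$
\mathbb E[\{(K^2)_{ii}\}^2\mid z]\lesssim\frac{p^2+c^4m^2}{(p+m)^2},\qquad\mathbb E(K_{ii}^2\mid z)\le\frac{2p}{m(p+m)}.
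$$

Sum over $i$ and use $m\to\infty$.

*(iii)* Write row $i$ of $(I-P)X\Phi^{-1/2}$ as $\chi_i+\chi_i'$, where $\chi_i=\Phi^{-1/2}\{x_i-h_x(z_i)\}$. The bounds of Section S2, applied to each coordinate, give

$$
\sum_i\|\chi'_i\|^2=O_p\{p(k+Mh^{2\alpha})\}=O_p(p\sqrt M).
$$

Thus $\sum_i\|\chi_i+\chi_i'\|^4=O_p(Mp^2)$. With probability tending to one, $H_{ii}\le C\|\chi_i+\chi'_i\|^2/M$ and $c^2Q_{ii}\lesssim p/M$. Condition 3 follows. For bounded $p$, the law of large numbers shows that $M^{-1}\sum_i(\chi_i+\chi_i')(\chi_i+\chi_i')^\top-I=o_p(1)$, which gives the eigenvalue bound. ∎

For Corollary 1, the stated $h$ satisfies $Mh^{4\alpha}\to0$. Since $\alpha>q/2$, it also gives $k=o_p(\sqrt M)$. Conditions 1–4 then follow from parts (i) and (iii) of Proposition 1 and from (5). The formula for $nV$ follows from (2), because $nV_2\to0$. ∎
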